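# The price of the loss oracle in Gaussian model selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model selection procedure can be compared with the smallest risk in a family of projection estimators, or with the expectation of the smallest loss. Birgé and Massart (2001) obtained the second comparison for families with about $e^{LD}$ models of dimension $D$, provided that $L<1/4$. We ask what it costs for richer families and answer up to universal constants. For every $L$, the best constant over all estimators lies between $e^{2L}$ and $3.3\,e^{2L}$, and penalties depending on the dimension lose a further factor of order $1+L$. For selection among $p$ variables from $n$ observations, the first comparison costs at most a factor of order $\log p$. We show that the second costs $n\wedge p^{2/3}$ for the worst design and $n\wedge(\log p+p^2/n^2)$ for a Gaussian design. For change points, in contrast, the two benchmarks are equivalent for every signal.

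*AMS subject classifications.* Primary 62G05; secondary 62J05, 62C20.
*Key words and phrases.* Model selection, variable selection, oracle inequality, risk inflation, exponential weights, change points.

## 1 Introduction

### 1.1 Two ideal choices of variables in Gaussian regression

Suppose that we observe
$$Y=s+\varepsilon\xi\quad\text{with }\xi\sim\mathcal N(0,Id_n),\tag{1.1}$$
where $\varepsilon$ is known, and that $p$ explanatory variables $X_1,\dots,X_p\in\mathbb R^n$ are available for estimating $s\in\mathbb R^n$. A subset $m$ of the variables spans a model $S_m$ of dimension $D_m$. Let $\hat s_m$ and $s_m$ be the orthogonal projections of $Y$ and $s$ onto $S_m$. In Euclidean norm, the loss of $\hat s_m$ is
$$\|s-\hat s_m\|^2=d_m^2+\varepsilon^2V_m\quad\text{with }d_m=\|s-s_m\|,\quad V_m\sim\chi^2(D_m).\tag{1.2}$$

Someone who knew $s$ could choose $m$ either before or after seeing $Y$. This gives two benchmarks, the *risk oracle* and the *loss oracle*:
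$$r(s)=\inf_m\mathbb E\left[\|s-\hat s_m\|^2\right]\qquad\text{and}\qquad\ell(s)=\mathbb E\Big[\inf_m\|s-\hat s_m\|^2\Big].\tag{1.3}$$
Clearly $\ell(s)\le r(s)$. Only $\ell(s)$ bounds from below the risk of every data-driven choice of $m$, so it is the one to use in claiming that no choice of variables could have done much better. We measure how well it can be imitated by the *loss inflation*
$$\Gamma=\inf_{\hat s}\ \sup_{s\in\mathbb R^n}\ \frac{\mathbb E\left[\|s-\hat s\|^2\right]}{\ell(s)+\varepsilon^2},\tag{1.4}$$
where the infimum runs over all estimators. It does not depend on $\varepsilon$.

With $r$ in place of $\ell$, (1.4) is a version of the risk inflation of Foster and George (1994), which is at most of order $\log p$ for every design. One might expect the same of $\Gamma$. We shall see that its largest value is of order $n\wedge p^{2/3}$.

### 1.2 General families of models

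These definitions apply to any finite family $\{S_m,\ m\in\mathcal M\}$ of distinct linear subspaces of $\mathbb R^n$. We describe the size of the family by
$$\Sigma_L=\sum_{m\in\mathcal M}\exp(-LD_m),\qquad L\ge0.\tag{1.5}$$
If the family carries weights $L_m\le L$ with sum $\Sigma$ in the sense of Birgé and Massart (2001, Condition (2.1)), then $\Sigma_L\le1+\Sigma$. In variable selection we represent each space by one linearly independent set $m$, so that $D_m=|m|$ and $\log\Sigma_L\le pe^{-L}$.

Our question is for which $A,B\ge0$ some estimator satisfies
$$\mathbb E\left[\|s-\hat s\|^2\right]\le A\,\ell(s)+B\varepsilon^2\quad\text{for all }s.\tag{1.6}$$
Throughout, $c$ and $C$ are positive universal constants which may change from line to line.

### 1.3 Earlier results on the two oracles

For small families the two oracles are asymptotically equivalent, and Mallows' $C_p$ imitates both (Shibata, 1981; Li, 1987). Birgé and Massart (2001, Theorem 4) proved (1.6) for penalized projection estimators when the weights are bounded by some $L<1/4$, and observed that their argument stops at this value. The loss oracle has since become a standard benchmark in the calibration of penalties (see Arlot, 2019).

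For rich families, the classical optimality results concern the risk oracle (Donoho and Johnstone, 1994; Foster and George, 1994). Baraud, Giraud and Huet (2014) and Bellec (2018) do place the infimum inside the expectation for arbitrary families, the latter with leading constant one. They add to each loss, however, a complexity term of order $\varepsilon^2L_mD_m$, and this term can be far larger than the loss. Absorbing it through the lower tail of $V_m$ gives constants of order $Le^{2L}$ for large $L$, and $p^{2/3}\log p$ in variable selection. We remove the factors $L$ and $\log p$ and show that no estimator can do better. We know of no earlier lower bound that separates the two problems for such families.

Section 2 contains the upper bounds and Section 3 deals with change points. Section 4 gives the matching lower bounds and the order of $\Gamma$ for Gaussian designs. Section 5 draws some consequences for simulation studies. The proofs are collected in Section 6.

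## 2 How closely can one follow the loss oracle?

### 2.1 Penalized projection estimators

The first step is to compare the two oracles.

**Proposition 1** *For every finite family, every $L\ge0$ and every $s$,*
$$r(s)\le\left(e^{2L+1}-1\right)\ell(s)+2\varepsilon^2\log\Sigma_L.\tag{2.1}$$

Let $\tilde s=\hat s_{\hat m}$, where $\hat m$ minimizes $\mathrm{pen}(m)-\|\hat s_m\|^2$. For $\mathrm{pen}(m)=\varepsilon^2D_m(2+3\sqrt L+4L)$, Inequality (2.10) of Birgé and Massart (2001) implies
$$\mathbb E\left[\|s-\tilde s\|^2\right]\le2\left(1+3\sqrt L+4L\right)r(s)+17\varepsilon^2\Sigma_L.\tag{2.2}$$
Together, (2.1) and (2.2) give (1.6) for every $L$, so $1/4$ is not a threshold. The resulting constant is of order $(1+L)e^{2L}$. It is the product of two costs: one for imitating the risk oracle and one for passing to the loss oracle.

### 2.2 Mixtures and the corresponding risk bounds

It is not necessary to pay both. The loss oracle gains much only when many models have a small bias, and a mixture then finds such models cheaply. Given positive numbers $\mu_m$, the mixture of Leung and Barron (2006) is
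$$\bar s=\sum_mw_m\hat s_m\quad\text{with }w_m\propto\mu_m\exp\left[-\frac{\|Y-\hat s_m\|^2+2\varepsilon^2D_m}{4\varepsilon^2}\right],\quad\sum_mw_m=1.\tag{2.3}$$

**Theorem 1** *Let $L\ge0$ and $\mu_m=\exp(-LD_m)/\Sigma_L$. For every finite family and every $s$,*
$$\mathbb E\left[\|s-\bar s\|^2\right]\le2\left(e^{2L+1/2}-1\right)\ell(s)+4\varepsilon^2\log\Sigma_L.\tag{2.4}$$

*Remark:* If a single model is wanted, let $\hat m$ minimize $\|\hat s_m-\bar s\|$. Then $\|s-\hat s_{\hat m}\|\le2\|s-\bar s\|+\inf_m\|s-\hat s_m\|$, so the risk of $\hat s_{\hat m}$ is at most $5\left(\mathbb E[\|s-\bar s\|^2]+\ell(s)\right)$. The same device applies to any estimator. All the optimal orders below are therefore attained by selection rules.

In variable selection, (2.4) gives (1.6) with
$$A=2e^{2L+1/2}\qquad\text{and}\qquad B=4pe^{-L}.\tag{2.5}$$
Taking $e^L=p^{1/3}$, or else using the estimator $Y$, we obtain for every design
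$$\Gamma\le n\wedge4p^{2/3}.\tag{2.6}$$

This bound can be very pessimistic. For orthonormal variables, both oracles decide on each variable separately. Since $a\wedge\varepsilon^2\xi_1^2\ge(a\wedge\varepsilon^2)(1\wedge\xi_1^2)$ and $\mathbb E[1\wedge\xi_1^2]>1/2$, we get $r(s)\le2\ell(s)$, and $\Gamma$ is at most of order $\log p$.

## 3 Application: the two oracles for change points

### 3.1 Continuous time

We observe $dY=s(x)\,dx+\varepsilon\,dW$ on $[0,1]$, where $W$ is a Brownian motion and $s\in\mathbb L_2([0,1])$. As in Birgé and Massart (2001, Section 3.2), the models are the spaces of step functions on the finite partitions of $[0,1]$ into intervals with rational endpoints. The oracles are defined by (1.3) with the $\mathbb L_2$ norm.

Here $\Sigma_L=+\infty$ for every $L$, so Proposition 1 is of no use. Moreover, by placing the endpoints near zeros of $W$, the loss oracle can use arbitrarily many intervals while keeping $V_m$ bounded. It nevertheless gains only a constant factor.

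**Theorem 2** *For this family, $r(s)\le C\ell(s)$ for all $s\in\mathbb L_2([0,1])$ and all $\varepsilon>0$.*

### 3.2 Discrete time

Consider now (1.1), with one model for each partition of $\{1,\dots,n\}$ into intervals.

**Corollary 1** *For $n\ge2$, we have $r(s)\le C\ell(s)$ for all $s\in\mathbb R^n$, and $c\log n\le\Gamma\le C\log n$. The upper bound is achieved by the penalized estimator of Birgé and Massart (2001, Section 3.3).*

## 4 Some obstructions connected with rich families

### 4.1 Where the difficulty comes from

The loss oracle can use the index $m$ as a code for the noise. It suffices to choose a hyperplane almost orthogonal to $\xi$: projecting onto it removes nearly all the noise, but only one coordinate of the signal.

Assume that the family contains some hyperplanes of $\mathbb R^n$. For a unit vector $v$, let $\theta(v)$ be the smallest angle between $v$ and a normal to one of them. Set $Q=\int\sin^2\theta(v)\,dv$, where $dv$ is the uniform probability on the sphere.

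**Proposition 2** *If some estimator satisfies (1.6), then*
$$\frac{n\tau}{1+\tau}\le A(\tau+nQ)+B\quad\text{for all }\tau>0.\tag{4.1}$$
*In particular, $\Gamma\ge n/(4+2nQ)$.*

### 4.2 Bounded weights

Let $A^\star(L)$ be the infimum of the numbers $A$ with the following property: there exists $B$ such that, for every $n$ and every finite family with $\Sigma_L\le2$, some estimator satisfies (1.6). Define $A^{\rm pen}(L)$ in the same way, allowing only penalized projection estimators whose penalty is a function of $D_m$. This function may depend on the family.

**Theorem 3** *For every $L>0$,*
$$e^{2L}\le A^\star(L)\le2\left(e^{2L+1/2}-1\right)\tag{4.2}$$
*and*
$$(1+2L)e^{2L}\le A^{\rm pen}(L)\le2\left(1+3\sqrt L+4L\right)\left(e^{2L+1}-1\right).\tag{4.3}$$

The number $e^{-2L}$ is Shannon's distortion for a standard Gaussian source coded at rate $L$. The lower bound in (4.2) combines Proposition 2 with the classical random covering of the sphere (Sakrison, 1968). For small $L$, the results recalled in Section 1.3 give better upper bounds, which tend to one.

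### 4.3 Complete variable selection

**Theorem 4** *i) For all $n,p\ge1$,*
$$c\left(n\wedge p^{2/3}\right)\le\sup_{X_1,\dots,X_p\in\mathbb R^n}\Gamma\le n\wedge4p^{2/3}.\tag{4.4}$$
*ii) Let $1\le A\le B$. If (1.6) can be achieved for every $n$ and every design with $p$ variables, then $AB^2\ge cp^2$.*

The pairs (2.5) satisfy $AB^2<53p^2$, so the trade-off in Theorem 1 is optimal up to a constant in the range $A\le B$. For instance, a leading constant of order $\log p$ forces a remainder of order $\varepsilon^2p/\sqrt{\log p}$.

*Remark:* A count explains the exponent. Up to a factor $C^D$, the expected number of sets of $D$ variables with $V_m\le1$ is $(p^2/D^3)^{D/2}$. It remains large until $D$ reaches the order $p^{2/3}$.

### 4.4 Gaussian designs

No special construction is needed to produce this phenomenon.

**Theorem 5** *Let $n,p\ge2$ and let $X_1,\dots,X_p$ be independent standard Gaussian vectors in $\mathbb R^n$. With probability at least $1-Ce^{-cn}$, the loss inflation of this design satisfies*
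$$c\left[n\wedge\left(\log p+\frac{p^2}{n^2}\right)\right]\le\Gamma\le C\left[n\wedge\left(\log p+\frac{p^2}{n^2}\right)\right].\tag{4.5}$$

For fixed $p$, the loss inflation therefore grows like $n$ up to $n=p^{2/3}$. It then decreases like $p^2/n^2$, and returns to the order $\log p$ when $n$ reaches $p/\sqrt{\log p}$.

## 5 Practical consequences: choosing a benchmark

Penalties are often tuned or compared by simulation, through the ratio of the risk to $\ell(s)$; see Arlot and Celisse (2011) for change points. Corollary 1 shows that, in that problem, the ratio has the same order whichever oracle is used.

The situation is different in regression with many more variables than observations. A large ratio may then reflect only the ability of the oracle to encode the noise, which no procedure shares. The number of models does not tell the two cases apart, since orthonormal and Gaussian designs both have $\binom pD$ models of dimension $D<n$.

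We have not tried to optimize the universal constants, and those produced by the proofs are too crude for numerical use. We also leave open whether $e^{-2L}A^\star(L)$ has a limit as $L\to+\infty$.

## 6 Proofs

Replacing $s$ by $s/\varepsilon$, we assume from now on that $\varepsilon=1$. Lemmas 1 to 5 are in the Appendix.

### 6.1 Proofs of Proposition 1 and Theorem 1

By Jensen's inequality and (1.2), for all $t>0$,
$$e^{-t\ell(s)}\le\mathbb E\Big[\sup_me^{-t(d_m^2+V_m)}\Big]\le\sum_me^{-td_m^2}(1+2t)^{-D_m/2}.\tag{6.1}$$
Choose first $1+2t=e^{2L+1}$. Then $t\ge1/2$, and the right-hand side is at most
$$\sum_me^{-LD_m}e^{-(d_m^2+D_m)/2}\le\Sigma_L\,e^{-r(s)/2}.$$
Taking logarithms gives (2.1).

Choose next $1+2t=e^{2L+1/2}$. Then $t\ge1/4$, and (6.1) gives
$$e^{-t\ell(s)}\le\Sigma_L\sum_m\mu_me^{-(d_m^2+D_m)/4}.$$
By Lemma 1, the risk of $\bar s$ is at most $4t\ell(s)+4\log\Sigma_L$, which is (2.4). □

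### 6.2 Proof of Theorem 2

For an interval $I$, let $\omega(I)=\inf_{y\in\mathbb R}\int_I(s-y)^2$. This quantity is continuous in the endpoints of $I$, and it is at least the sum of its values on any nonoverlapping subintervals of $I$.

Starting from $0$, cut off consecutive intervals $J_1,\dots,J_N$ with $\omega(J_i)=1$ for as long as possible. We have $N\le\|s\|^2$, and the remaining interval has $\omega<1$. Approximating the endpoints by rationals gives
$$r(s)\le2(N+1)\le4\lfloor N/2\rfloor+4.\tag{6.2}$$

For a partition $m$, write $f_m=\hat s_m-s_m$. The loss is $\int[(s-s_m)^2+f_m^2]$, and
$$\int_v^uf_m=W(u)-W(v)\quad\text{whenever $u$ and $v$ are endpoints in $m$.}\tag{6.3}$$
In particular $\|f_m\|^2\ge W(1)^2$, so $\ell(s)\ge1$. For each block $J=J_{2i-1}\cup J_{2i}$, we shall construct a random variable $Z_J$ such that
$$\mathbb E[Z_J]\ge c\qquad\text{and}\qquad Z_J\le\int_J(s-s_m)^2+13\int_Jf_m^2\quad\text{for all }m.\tag{6.4}$$
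Summing over the blocks then gives $13\,\ell(s)\ge c\lfloor N/2\rfloor$, and the theorem follows from (6.2).

*A system of pairs of intervals.* Translate the time axis so that the two halves of $J$ are $[-a,0]$ and $[0,b]$. Say that the intervals $[h/4,h]$ and $[-h,-h/4]$ have size $h$. By Lemma 5, the values of $\omega$ on the intervals of sizes $b2^{-k}$, $k\ge0$, to the right of $0$ have sum at least $1/18$. Keep one residue class of $k$ modulo 3 for which the sum is at least $1/54$. Do the same on the left, with the sizes $a2^{-k}$.

The retained intervals are disjoint. Order those with $\omega>0$ so that $\omega_1\ge\omega_2\ge\dots$, and pair the first with the second, the third with the fourth, and so on. One side does not contain the first interval, hence
$$\sum_{\text{pairs }\{I,I'\}}\omega(I)\wedge\omega(I')=\sum_{j\ge1}\omega_{2j}\ge\frac12\sum_{j\ge2}\omega_j\ge\frac1{108}.\tag{6.5}$$

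For a pair $\{I,I'\}$, let $h$ be the larger of the two sizes and set
$$\zeta=h^{-1/2}\inf\left\{|W(u)-W(v)|:\ u\in I,\ v\in I'\right\}.$$
Up to a reflection, one interval is $[h/4,h]$ and the other lies in $[-h,h/8]$. Let $W'$ be a two-sided Brownian motion. By scaling,
$$\mathbb P[\zeta\ge1]\ge\gamma:=\mathbb P\Big[\min_{[1/4,1]}W'-\max_{[-1,1/8]}W'\ge1\Big],$$
and $\gamma>0$ because Wiener measure has full support. Define
$$Z_J=\sum_{\text{pairs}}\omega(I)\wedge\omega(I')\wedge\zeta^2.$$
All these values of $\omega$ are at most one, so (6.5) gives $\mathbb E[Z_J]\ge\gamma/108$.

*The pathwise bound.* Fix $m$. If one interval of a pair contains no endpoint of $m$, then $s_m$ is constant on it, and the integral of $(s-s_m)^2$ over it is at least its value of $\omega$. By disjointness, such pairs contribute at most $\int_J(s-s_m)^2$ to $Z_J$.

For each other pair, (6.3) and the Cauchy–Schwarz inequality with weight $|x|^{1/2}$ give
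$$\zeta^2\le\frac1h\left(\int_{J\cap[-h,h]}|f_m|\right)^2\le4\int_{J\cap[-h,h]}\left(\frac{|x|}h\right)^{1/2}f_m^2(x)\,dx.$$
The sizes $h$ are taken from two geometric sequences of ratio $1/8$, and each term is used at most once. These pairs therefore contribute at most $8(1-8^{-1/2})^{-1}\int_Jf_m^2\le13\int_Jf_m^2$. This proves (6.4). □

### 6.3 Proof of Corollary 1

Identify $s\in\mathbb R^n$ with the function equal to $\sqrt n\,s_i$ on the cell $[(i-1)/n,i/n)$, and take $\xi_i=\sqrt n\,[W(i/n)-W((i-1)/n)]$. The discrete family becomes a subfamily of the continuous one, with the same losses. Its loss oracle is therefore at least the continuous one.

Given a continuous partition with $D$ intervals, replace each inner endpoint by the two ends of its cell. The new partition has at most $2D-1$ intervals. Each is a single cell, on which $\omega=0$, or is contained in an old interval, so the bias does not increase. The discrete risk oracle is thus at most twice the continuous one, and Theorem 2 gives $r(s)\le C\ell(s)$.

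By Inequality (3.2) of Birgé and Massart (2001), their estimator has risk at most $C(1+\log n)r(s)$. This proves the upper bound on $\Gamma$. The lower bound is Lemma 4 applied to the canonical basis of $\mathbb R^n$. □

### 6.4 Proof of Proposition 2

The hyperplane with unit normal $\nu$ has loss $\langle s,\nu\rangle^2+\|\xi\|^2-\langle\xi,\nu\rangle^2$. Let $\nu(\xi)$ be a normal closest to $\xi/\|\xi\|$. The norm and the direction of $\xi$ are independent, so
$$\ell(s)\le\mathbb E\left[\langle s,\nu(\xi)\rangle^2\right]+nQ.$$
Draw $s$ from $\mathcal N(0,\tau Id_n)$, independently of $\xi$. The right-hand side has mean $\tau+nQ$, whereas the Bayes risk is $n\tau/(1+\tau)$. Integrating (1.6) gives (4.1). The bound on $\Gamma$ is the case $\tau=1$, $A=B$. □

The conclusion is unchanged if $\mathbb R^n$ is embedded in a larger observation space. Under this prior, the additional coordinates are independent noise.

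### 6.5 Proof of Theorem 3

The upper bounds follow from (2.4), (2.1) and (2.2).

*Arbitrary estimators.* Let $D=n-1$, and draw $M=\lfloor e^{LD}\rfloor$ independent uniform unit normals. The corresponding hyperplanes satisfy $\Sigma_L\le1$. Fix $x\in(e^{-L},1)$. By (A.2), the angle between one normal and a given vector has sine at most $x$ with probability at least
$$\frac2\pi\int_0^{\arcsin x}\sin^{D-1}\theta\,\cos\theta\,d\theta=\frac{2x^D}{\pi D}.$$
Hence $\mathbb E[Q]\le x^2+\exp[-2Mx^D/(\pi D)]$, and there are families with $Q\le x^2+o(1)$ as $n\to+\infty$. Apply (4.1) with $\tau=\sqrt n$, divide by $n$ and let $n$ tend to infinity. We get $1\le Ax^2$. Letting $x$ decrease to $e^{-L}$ proves (4.2).

*Penalties depending on the dimension.* Take a unit vector $u$ and $M=\lfloor e^{LD}\rfloor$ spaces $E_m$ of dimension $D-1$, orthogonal to $u$ and to each other. The family consists of $\{0\}$ and the spaces $\mathbb Ru\oplus E_m$, so $\Sigma_L\le2$. Let $s=\sqrt{(1+2L)D}\,u$, and let $U_m$ be the squared norm of the projection of $\xi$ onto $E_m$.

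Whatever the penalty, the criterion selects either $\{0\}$ or the model with the largest $U_m$. Therefore
$$\|s-\tilde s\|^2\ge(1+2L)D\wedge\max_mU_m,\qquad\text{while}\qquad\ell(s)\le1+\mathbb E\Big[\min_mU_m\Big].$$
The $U_m$ are independent $\chi^2(D-1)$ variables. Their Cramér rate function $(x-1-\log x)/2$ is strictly smaller than $L$ at $x=1+2L$ and at $x=e^{-2L}$. With probability tending to one as $D\to+\infty$, we thus have
$$\max_mU_m\ge(1+2L)D\qquad\text{and}\qquad\min_mU_m\le e^{-2L}D.$$
The exceptional event contributes $o(D)$ to $\mathbb E[\min_mU_m]$, by the Cauchy–Schwarz inequality. So (1.6) with fixed $A$ and $B$ forces $1+2L\le Ae^{-2L}$. □

### 6.6 Proof of Theorem 4

The upper bound is (2.6). For $2\le n\le p/2$, Lemma 2 provides designs with $Q\le(16\pi n/p)^2$. For these, Proposition 2 gives
$$\Gamma\ge\frac n{4+2(16\pi)^2n^3/p^2}\ge c\left(n\wedge\frac{p^2}{n^2}\right).\tag{6.6}$$
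If $n\ge2$ and $p\ge8$, use such a design in a subspace of dimension $n'=n\wedge\lfloor p^{2/3}\rfloor$. Then $2\le n'\le p/2$ and $p^2/n'^2\ge n'$, so $\Gamma\ge cn'$. In the other cases $n\wedge p^{2/3}\le4$, and Lemma 4 with $N=1$ suffices. This proves i).

For ii), set $n=\lfloor p/(32\pi\sqrt A)\rfloor$. If $n\le1$, then $A\ge cp^2$ and we are done. Otherwise Lemma 2 provides a design with $AQ\le1/4$. Inequality (4.1) with $\tau=1$ then gives $n/4\le A+B\le2B$. Since $n\ge p/(64\pi\sqrt A)$, the conclusion follows. □

### 6.7 Proof of Theorem 5

Rescale the variables to have distribution $\mathcal N(0,Id_n/n)$, which does not change the models. Let $X$ be the matrix with columns $X_j$.

*Lower bound.* If $p\ge2n$, then (6.6) holds with probability at least $1-e^{-n}$ by Lemma 2.

Two independent uniform unit vectors have scalar product larger than $1/2$ with probability at most $e^{-n/8}$. Lemma 4 therefore applies to the first $p\wedge\lceil e^{n/32}\rceil$ normalized columns, with probability at least $1-2e^{-n/16}$. It gives $\Gamma\ge c(n\wedge\log p)$. Since $p^2/n^2\le6\log p$ when $p<2n$, these two bounds prove the left-hand side of (4.5).

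*The estimator.* Fix a design satisfying the conclusion of Lemma 3. Let $\bar s$ be the mixture (2.3) with $\mu_m=2^{-|m|-2}\binom p{|m|}^{-1}$, to which we add the model $\mathbb R^n$ with mass $1/2$. The total mass is at most one. A model attaining $r(s)$ has $|m|\le r(s)$, and $x\mapsto x\log(e+p/x)$ is increasing. Lemma 1 thus gives
$$\mathbb E\left[\|s-\bar s\|^2\right]\le C\left[n\wedge x\log(e+p/x)\right]\quad\text{for all }x\ge r(s)\vee1.\tag{6.7}$$
In particular $\Gamma\le Cn$. Fix $s$ and set
$$u=\ell(s)+1,\qquad\alpha=\frac{40(up^2)^{1/3}}n,\qquad q=1\vee\frac pn.$$
We must bound the risk by $Cu(\log p+p^2/n^2)$. If $\alpha\ge1/18$, then $n\le Cup^2/n^2$ and (6.7) suffices. We assume from now on that $\alpha<1/18$.

*The size of the best model.* Let $m^*$ minimize the loss. By (A.1), the probability that some model of dimension $D$ has $V_m\le4u$ is at most
$$\left(\frac{ep}D\right)^D\left(\frac{4eu}D\right)^{D/2}=\left(\frac{4e^3up^2}{D^3}\right)^{D/2}.$$
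This is at most $9^{-D}$ when $D\ge\alpha n/2$. By Markov's inequality, the loss of $m^*$ exceeds $4u$ with probability at most $1/4$. Hence the event
$$\Omega=\left\{d_{m^*}^2+V_{m^*}\le4u\ \text{ and }\ |m^*|<\alpha n/2\right\}$$
has probability at least $1/2$.

*Comparison of the oracles.* Apply Lemma 3 with $k=p\wedge\lfloor\alpha n\rfloor$. Then $h\le\alpha\log(eq/\alpha)\le1+\alpha\log q$, so $\kappa\le Cq^{3\alpha}$. Fix one value $m_0$ taken by $m^*$ on $\Omega$, and write $s_{m_0}=X\beta$ with $\beta$ supported by $m_0$.

On $\Omega$ we have $|m_0\cup m^*|\le k$ and $\|s_{m_0}-s_{m^*}\|\le4\sqrt u$. The two inequalities in (A.3) then give
$$\sum_{j\notin m^*}\beta_j^2\le16\kappa^2u\qquad\text{and}\qquad\sum_{j\in m^*}\langle X_j,\xi\rangle^2\le\kappa^2V_{m^*}\le4\kappa^2u.$$
Consequently
$$\mathbb 1_\Omega\sum_j\beta_j^2\wedge\langle X_j,\xi\rangle^2\le20\kappa^2u.$$
Since $\|X_j\|\ge1/\kappa$, each event $\{|\langle X_j,\xi\rangle|\ge1/(4\kappa)\}$ has probability at least $3/4$. Its intersection with $\Omega$ has probability at least $1/4$. Taking expectations, we get $\sum_j\beta_j^2\wedge1\le1280\kappa^4u$. The model $\{j:|\beta_j|\ge1\}$ now shows that
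$$r(s)\le2d_{m_0}^2+2\kappa^2\sum_j\beta_j^2\wedge1\le C\kappa^6u.$$
By (6.7),
$$\mathbb E\left[\|s-\bar s\|^2\right]\le Cu\,q^{18\alpha}\log(e+p/u).$$

If $\alpha\log q\le1$, this is at most $Cu\log p$. Otherwise $q=p/n$ and $p/u=(40q/\alpha)^3\le(40q\log q)^3$. The logarithm is then at most $Cq$, while $q^{18\alpha}\le q$. The risk is therefore at most $Cup^2/n^2$. □

## APPENDIX

We use two elementary facts. First,
$$\mathbb P\left[\chi^2(D)\le x\right]\le(ex/D)^{D/2}\quad\text{for }x>0.\tag{A.1}$$
This is trivial for $x\ge D$. For $x<D$ it follows from the bound $e^{tx}(1+2t)^{-D/2}$ with $1+2t=D/x$.

Second, the angle between a uniform unit vector of $\mathbb R^{D+1}$ and a fixed vector has density
$$z_D^{-1}\sin^{D-1}\theta\ \text{ on }[0,\pi],\qquad\text{with }2/D\le z_D\le\pi.\tag{A.2}$$
The lower bound on $z_D$ is obtained by inserting the factor $|\cos\theta|$ in its defining integral.

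The first lemma is due to Leung and Barron (2006); see Dalalyan and Salmon (2012) for this form. We recall its proof.

**Lemma 1** *If $\sum_m\mu_m\le1$, the mixture (2.3) satisfies*
$$\mathbb E\left[\|s-\bar s\|^2\right]\le-4\log\sum_m\mu_me^{-(d_m^2+D_m)/4}\le\inf_m\left\{d_m^2+D_m-4\log\mu_m\right\}.$$

*Proof:* Normalizing $\mu$ leaves $\bar s$ unchanged and decreases the bound, so we may assume that $\mu$ is a probability. Set $T_m=\|Y-\hat s_m\|^2+2D_m-n$, which has mean $d_m^2+D_m$. As a function of $Y$, $w_m$ has gradient $w_m(\hat s_m-\bar s)/2$. Hence
$$\operatorname{div}\bar s=\sum_mw_m\left(D_m+\tfrac12\|\hat s_m-\bar s\|^2\right),$$
and Stein's unbiased risk estimate $\|Y-\bar s\|^2+2\operatorname{div}\bar s-n$ equals $\sum_mw_mT_m$.

Let $K\ge0$ denote the Kullback–Leibler divergence. The vector $w$ minimizes $\sum_m\rho_mT_m+4K(\rho,\mu)$ over probabilities $\rho$. The risk is therefore at most $\sum_m\rho_m(d_m^2+D_m)+4K(\rho,\mu)$ for every deterministic $\rho$. Minimizing over $\rho$ gives the result. □

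The next lemma rests on the fact that $p$ random hyperplanes through the origin confine a given direction to a cell of angular size of order $n/p$. This order is known from the learning of halfspaces (Balcan and Long, 2013), and has an analogue in consistent reconstruction (Powell and Whitehouse, 2016). We give a direct proof of the version we need.

**Lemma 2** *Let $2\le n\le p/2$. For a Gaussian design, $Q\le(16\pi n/p)^2$ with probability at least $1-e^{-n}$.*

*Proof:* Set $D=n-1$ and $\lambda=p/(4\pi)$. Fix a unit vector $v$ and consider the polyhedral cone
$$\mathcal C=\left\{x:\ \langle X_j,x\rangle\langle X_j,v\rangle\ge0\ \text{ for all }j\right\}.$$
It contains $v$. Almost surely it contains no line, because the $X_j$ span $\mathbb R^n$ and none is orthogonal to $v$. It therefore has an extreme ray, which is orthogonal to $D$ linearly independent variables. Thus $\mathcal C$ contains one of the $2\binom pD$ unit normals to the hyperplanes of the family.

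Once given a random sign, such a normal is uniformly distributed and independent of the other $p-D$ variables. If its angle with $v$ is $\theta$, it belongs to $\mathcal C$ with conditional probability $(1-\theta/\pi)^{p-D}\le e^{-2\lambda\theta}$. Summing over the normals and using (A.2), we get
$$\mathbb E\left[e^{\lambda\theta(v)}\right]\le2\binom pD\frac D2\int_0^{+\infty}\theta^{D-1}e^{-\lambda\theta}\,d\theta\le\left(\frac p\lambda\right)^D=(4\pi)^D.$$
The function $x\mapsto\cosh(\lambda\sqrt x)$ is convex and increasing, and $Q\le\int\theta^2(v)\,dv$. Hence $\mathbb E[\cosh(\lambda\sqrt Q)]\le(4\pi)^D$, and
$$\mathbb P\left[\lambda\sqrt Q>4n\right]\le2e^{-4n}(4\pi)^{n-1}\le e^{-n}.\qquad\square$$

**Lemma 3** *Let $X$ be an $n\times p$ matrix with independent $\mathcal N(0,1/n)$ entries. With probability at least $1-ne^{-n}$, for all $1\le k\le p\wedge(n/2)$ and all $\beta$ with at most $k$ nonzero coordinates,*
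$$\kappa^{-1}\|\beta\|\le\|X\beta\|\le\kappa\|\beta\|,\quad\text{where }\kappa=40e^{3+3h}\ \text{ and }\ h=\frac kn\log\frac{ep}k.\tag{A.3}$$

*Proof:* This is the usual net argument. Fix $k$. There are at most $e^{nh}$ submatrices with $k$ columns. Each has operator norm larger than $1+\sqrt{k/n}+x$ with probability at most $e^{-nx^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $x=\sqrt{2h+2}$. All these norms are then at most $b=4e^h$, except with probability $e^{-n}$.

Set $\eta=e^{-2h-3}/(5b)$. For each support, take an $\eta/(2b)$-net of the unit sphere with at most $(5b/\eta)^{n/2}$ points. By (A.1), the probability that $\|X\beta\|\le\eta$ at some point of some net is at most
$$e^{nh}(5b/\eta)^{n/2}(e\eta^2)^{n/2}=e^{-n}.$$
Outside these two events, $\eta/2\le\|X\beta\|\le b$ for all unit vectors $\beta$ with at most $k$ nonzero coordinates. Since $\eta/2=1/\kappa$ and $b\le\kappa$, a union bound over $k$ concludes. □

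**Lemma 4** *Let $u_1,\dots,u_N$ be unit vectors with $\langle u_i,u_j\rangle\le1/2$ for $i\ne j$, each lying in a model of dimension at most 3. Then $\Gamma\ge(1\vee\log N)/128$.*

*Proof:* On the lines $\mathbb Ru_j$ we have $\ell(s)+1\le4$. The minimax risk on one line is 1, so $\Gamma\ge1/4$. This settles the case $N<4$.

For $N\ge4$, consider the signals $\sqrt{(\log N)/2}\,u_j$. Their squared distances are at least $(\log N)/2$, and each corresponding distribution has divergence $(\log N)/4$ from $\mathcal N(0,Id_n)$. By Fano's lemma, any test between them has average error at least $3/4-\log2/\log N\ge1/4$. Every estimator therefore has maximal risk at least $(\log N)/32$ over them. □

The last lemma is an inequality of Hardy type, with $\omega$ as in Section 6.2.

**Lemma 5** *For $s\in\mathbb L_2([0,b])$,*
$$\omega([0,b])\le18\sum_{k\ge0}\omega\left([b2^{-k-2},b2^{-k}]\right).$$

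*Proof:* Let $y_k$ be the mean of $s$ on $K_k=[b2^{-k-1},b2^{-k}]$, and set $\delta_k=|K_{k+1}|^{1/2}|y_{k+1}-y_k|$. The analysis of variance formula gives
$$\omega(K_k\cup K_{k+1})\ge\omega(K_k)+\tfrac23\delta_k^2.$$
Moreover $|K_k|^{1/2}|y_k-y_0|\le\sum_{j<k}2^{-(k-j-1)/2}\delta_j$. By Young's convolution inequality and $(1-2^{-1/2})^{-2}<12$,
$$\omega([0,b])\le\int_0^b(s-y_0)^2=\sum_k\left[\omega(K_k)+|K_k|(y_k-y_0)^2\right]\le\sum_k\left[\omega(K_k)+12\delta_k^2\right].$$
The two displays prove the lemma. □
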